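# The Granularity Trade-off: Creativity at Every Clustering Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diversity-aware post-training rewards a model for spreading its correct mass over distinct strategies. Which traces count as one strategy, however, depends on a clustering threshold that is rarely known. We ask whether a single policy can be creative at every threshold at once. Within the Distributional Creative Reasoning (DCR) framework, we compare a policy's coverage@$k$ at each level of a dendrogram with that of the best policy for that level. We prove three main results. First, on every dendrogram and for every $k$, an explicit policy attains a fraction $\Gamma\approx0.745$ of the optimum at all levels, and no larger constant is possible. Here $\Gamma$ is the Hill–Kertz constant of the i.i.d. prophet inequality, and a change of variables explains its appearance. Second, DCR's quadratic penalty has worst-case guarantee exactly $1-1/e$, even with the best entropy weight and the best kernel that decreases with dendrogram distance. Third, penalizing the *maximum* similarity within a group of $k$ samples, in place of the mean, approaches the best possible ratio on every dendrogram and keeps DCR's convergence and safety guarantees. We also determine the loss when $k$ is unknown, and when coverage is replaced by the effective number of strategies.

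## 1 INTRODUCTION

**Creativity is measured relative to a partition.** Ruiz Luyten and van der Schaar (2026) call a reasoning policy creative when its correct mass is spread over semantically different strategies. Their DCR objective encourages this with a similarity kernel on verified traces. Their main metric, coverage@$k$, is the expected number of strategies seen in $k$ independent draws. On mathematical problems no strategy labels exist, so they cluster embeddings at a threshold chosen from seven candidates by a silhouette score.

**The threshold can change the answer.** Suppose $k$ strategies have one trace each, and a further strategy comes in $k^2$ variants. If the variants are different ideas, the uniform policy is optimal. If they are paraphrases, the same policy shows fewer than two strategies on average in $k$ draws, while the best policy shows more than $0.63k$. A dendrogram offers many such readings, and the user's reading may differ from the trainer's.

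**Our question.**

> *Can one policy have nearly optimal coverage at every clustering threshold simultaneously, and can a creativity kernel find it?*

**Our answer.** Such a policy exists, with the optimal constant $\Gamma\approx0.745$. The constant does not depend on the number of traces, thresholds or paraphrases. A quadratic penalty built from distances can guarantee $1-1/e\approx0.632$ and no more. Changing how similarities are aggregated closes the gap.

**Contributions.**

1. **The price of an unknown threshold.** We give a closed-form policy with ratio $\Gamma$ and a matching impossibility result (Theorem 4.2). We identify the large-$k$ problem with an optimal stopping problem (Proposition 4.3).
2. **The limit of mean similarity.** A kernel built from two adjacent thresholds gives DCR the ratio $1-1/e$. No distance-based tuning improves this in the worst case, even on instances where some policy has ratio close to 1 (Theorem 5.1).
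3. **An optimal remedy.** A nearest-neighbor version of DCR approaches the optimal ratio on each instance (Theorem 5.2).
4. **The limits of robustness.** With $M$ correct traces, the guarantee falls to $(1+o(1))\log\log M/\log M$ if $k$ is unknown. For the effective number of strategies it falls to $M^{-1/e+o(1)}$ (Theorems 6.1 and 6.2).

**Roadmap.** Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 treats arbitrary policies, and Section 5 treats the equilibria that training reaches. Section 6 examines the assumptions and gives design rules. Section 7 concludes. Appendices A–D contain the proofs.

## 2 RELATED WORK

**Diversity rewards and their granularity.** Recent objectives reward traces that fall in rare semantic classes (Li et al., 2025; Hu et al., 2026), or combine mean similarity with a thresholded count (Mishra et al., 2026). Nearest-neighbor rewards go back to novelty search (Lehman and Stanley, 2011). Lee et al. (2026) find that optimizing surface diversity can leave approach-level coverage declining. Evaluations address granularity by sweeping the threshold or bandwidth (*Beyond Correctness*, 2026; Labiad et al., 2026). We seek a guarantee that holds along the entire sweep.

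**Maximizing diversity.** Coverage@$k$ is the rarefied species count of Hurlbert (1971). Its weighted sum over a tree is rarefied phylogenetic diversity (Nipperess and Matsen, 2013). Pavoine et al. (2005) show why ultrametrics suit quadratic diversity. Leinster and Meckes (2016) prove that, for a *fixed* similarity matrix, one distribution maximizes diversity of every order. We fix the index and vary the notion of similarity, and then no common maximizer need exist. Berriaud and Wattenhofer (2026) treat near-duplicates axiomatically. Nested sets of representatives are standard in tree diversity and hierarchical clustering (Steel, 2005; Dasgupta and Long, 2005).

**Coverage games and prophet inequalities.** The closest mathematical work is Collet and Korman (2018), who study $k$ independent explorers on fixed sites with known values. They observe that uniform sampling of the best $k$ sites achieves a fraction $1-1/e$. They also prove that paying only solitary visitors yields optimal coverage, and that every other congestion rule can fail to do so. Our Theorems 5.1(i) and 5.2 build on these two ideas, in a setting where the sites themselves are unknown. In the i.i.d. prophet inequality, $\Gamma$ is the optimal ratio (Hill and Kertz, 1982; Kertz, 1986; Correa et al., 2017), and $1-1/e$ is the optimal ratio for one threshold (see Perez-Salazar et al., 2022).

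**Where this paper differs.** DCR's analysis of strategies assumes a kernel aligned with the true partition. We assume only that the true partition occurs somewhere in a dendrogram. To our knowledge, neither the resulting minimax problem nor its link to optimal stopping has been studied.

## 3 THRESHOLD-FREE CREATIVITY

### 3.1 Hierarchies of Strategies

Fix a prompt with a finite trace set $\mathcal C\sqcup\mathcal I$ of correct and incorrect traces, and let $M=|\mathcal C|\ge2$. A policy $p$ has correct mass $\rho=p(\mathcal C)$. A *portfolio* is a policy with $\rho=1$. Conditioning $p$ on $\mathcal C$ gives a portfolio $s$.

A *hierarchy* is a sequence of partitions $\Pi_0,\dots,\Pi_d$ of $\mathcal C$, each strictly refining the previous one. It starts with a single lump and ends with singletons. We call each partition a *level*.

Any agglomerative clustering produces a hierarchy. Nesting also follows from asking that a partition agree with an embedding. If all distances within lumps are smaller than all distances between lumps, the partition is obtained by thresholding distance, and any two such partitions are nested.

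### 3.2 The Robust Ratio

Let $k\ge2$ and $u_k(x)=1-(1-x)^k$, which is increasing and strictly concave on $[0,1]$. Coverage@$k$ at level $\Pi$ is
$$\operatorname{cov}_k(p;\Pi)=\sum_{L\in\Pi}u_k(p(L)).$$
An oracle that knows $\Pi$ gives its $n$ lumps equal mass and obtains $F_k(n)=n\,u_k(1/n)$. The function $F_k$ is increasing, and
$$\max\Big\{n(1-e^{-k/n}),\;k\Big(1-\frac{k}{2n}\Big)\Big\}\le F_k(n)\le\min(n,k).\tag{1}$$
The *robust ratio* of a policy is
$$r_k(p)=\min_{0\le j\le d}\frac{\operatorname{cov}_k(p;\Pi_j)}{F_k(|\Pi_j|)}.$$
Incorrect draws are wasted, so $r_k(p)\le r_k(s)$. We prove upper bounds for $s$ and lower bounds for policies with $\rho\to1$. The results therefore hold whether or not coverage is conditioned on correctness.

### 3.3 Radial Kernels

Let $B_j(a,a')=1$ if $a$ and $a'$ are correct and share a lump of $\Pi_j$, and $B_j(a,a')=0$ otherwise. A *radial kernel* is a mixture
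$$K=\sum_{j=0}^d\omega_jB_j,\qquad \omega_j\ge0,\quad\sum_j\omega_j=1.$$
It is positive semidefinite and gated, meaning that it vanishes on incorrect traces. On $\mathcal C$, the radial kernels are exactly the nonnegative kernels with unit diagonal that are nonincreasing functions of dendrogram distance. They include DCR's normalized block-constant kernels. When the embedding distances are ultrametric and generate the hierarchy, they also include its shifted cosine kernel and its RBF kernel at every bandwidth.

In the binary-utility regime without a KL term, DCR maximizes
$$\rho(p)-\tfrac{\gamma}{2}\,p^\top Kp+A\,H[p].\tag{2}$$
Here $H$ is Shannon entropy, $A>0$, and $\gamma$ is the source's $2\lambda\beta$. Its safety condition is $\gamma<1$.

### 3.4 Learning Dynamics for Mean and Maximum Similarity

For a group size $g\ge2$, draw $Y_1,\dots,Y_{g-1}$ independently from $p$ and score trace $a$ by
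$$\phi_a(p)=\mathbf 1_{\{a\in\mathcal C\}}-\gamma\,\mathbb E\max_{i<g}K(a,Y_i).\tag{3}$$
For $g=2$ the penalty is the mean similarity $(Kp)_a$, which is DCR's score. Training follows the Shahshahani flow
$$\dot p_a=p_a\big(\phi_a-\langle p,\phi\rangle\big)-A\,p_a\big(\log p_a-\langle p,\log p\rangle\big).$$

**Proposition 3.1** (Potential, convergence and safety). *Let $K$ be radial, $\gamma\ge0$ and $A>0$. The score (3) is the gradient of the concave function*
$$J_g(p)=(1-\gamma)\rho(p)+\frac{\gamma}{g}\sum_j\omega_j\operatorname{cov}_g(p;\Pi_j).$$

*(i) The objective $J_g+AH$ has a unique maximizer $p^\star$, which is interior. From every interior start, $\mathrm{KL}(p^\star\|p_t)\le e^{-At}\,\mathrm{KL}(p^\star\|p_0)$.*

*(ii) For $i\in\mathcal I$ and $c\in\mathcal C$, we have $p_i^\star/p_c^\star\le e^{-(1-\gamma)/A}$.*

*(iii) If $0<\gamma<1$, every limit point of $p^\star$ as $A\downarrow0$ is a portfolio maximizing $\sum_j\omega_j\operatorname{cov}_g(\cdot\,;\Pi_j)$.*

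**Interpretation.** The objective $J_2+AH$ equals (2). DCR with a radial kernel thus optimizes an average of coverage@2, whatever value of $k$ is used for evaluation.

## 4 THE PRICE OF AN UNKNOWN THRESHOLD

### 4.1 Ranking the Traces

**Lemma 4.1** (Nested representatives). *The correct traces can be ordered as $c_1,\dots,c_M$ so that, for every level $\Pi$, the first $|\Pi|$ traces lie in distinct lumps of $\Pi$.*

*Proof.* Representatives of the lumps of $\Pi_j$ lie in distinct lumps of $\Pi_{j+1}$. Append one trace from each lump of $\Pi_{j+1}$ that they miss, and iterate. □

A coordinated sampler could output $c_1,\dots,c_k$ and be optimal at every level. A policy must draw independently. Mass on early ranks protects coarse levels, but it produces repeats that hurt fine levels.

The hard case is the *comb*. Its traces are $1,\dots,M$, and its level with $n$ lumps is $\{1\},\dots,\{n-1\},\{n,\dots,M\}$.

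### 4.2 The Optimal Guarantee

For $0<\beta<1$, let
$$Z(\beta)=\int_0^1\frac{\beta\,dy}{1-\beta+\beta y(1-\log y)}.$$
This function increases strictly from $0$ to $\infty$. The Hill–Kertz constant $\Gamma\approx0.745$ is the solution of $Z(\Gamma)=1$. With $F_k(0)=0$, define
$$\Delta_n=F_k(n)-F_k(n-1),\qquad w_n=1-(1-\Gamma\Delta_n)^{1/k}.\tag{4}$$
A trace of mass $w_n$ is seen with probability $\Gamma\Delta_n$. This is a $\Gamma$ share of what the oracle gains from an $n$th lump.

**Theorem 4.2** (Threshold-free coverage).

*(i) For every $k\ge2$, we have $\sum_{n\ge1}w_n\le1$. On every hierarchy, any portfolio with $s(c_n)\ge w_n$ for all $n\le M$ satisfies $r_k(s)\ge\Gamma$.*

*(ii) On the comb with $M=k^2$, we have $\max_pr_k(p)\to\Gamma$ as $k\to\infty$.*

The weights depend on the hierarchy only through the ranking. For $k=8$ they begin $0.157,\ 0.155,\ 0.127,\ 0.091,\ 0.066,\ 0.049$.

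### 4.3 Why a Prophet Constant Appears

The following identity explains the constant. It is not needed for the other proofs.

Suppose the true level has $x_jk$ lumps with prior weight $\nu_j>0$, where $0<x_1<\dots<x_l$. On a comb, give the trace of rank $xk$ mass $f(x)/k$. It forms its own lump at levels of total weight $v(x)=\sum_{j:x_j>x}\nu_j$. The continuum versions of the two values, per draw, are
$$\mathsf{Blind}=\max_{f\ge0,\ \int f\le1}\int_0^\infty v\,(1-e^{-f})\,dx,\qquad \mathsf{Oracle}=\sum_j\nu_jx_j(1-e^{-1/x_j}).$$

Now put $z_j=\sum_{i\le j}\nu_ix_i$. Let offers with values in $\{z_1,\dots,z_l\}$ arrive as a Poisson process during one unit of time, with offers worth at least $z_j$ arriving at rate $1/x_j$. Write $\Lambda(z)$ for the rate of offers worth more than $z$. A prophet takes the best offer, or zero if none arrives. A gambler must accept or reject each offer on arrival. The gambler's optimal value is $V(1)$, where $V$ solves the standard Bellman equation (see Allaart, 2007)
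$$V'(t)=\int_{V(t)}^\infty\Lambda(z)\,dz,\qquad V(0)=0.$$

**Proposition 4.3** (Coverage as optimal stopping). *For every prior, $\mathsf{Oracle}$ equals the prophet's expected value and $\mathsf{Blind}=V(1)$.*

**Interpretation.** The two problems agree instance by instance. The policy's unit of probability corresponds to the gambler's unit of time.

## 5 WHAT A CREATIVITY KERNEL CAN ACHIEVE

### 5.1 Mean Similarity Stops at $1-1/e$

There is a simple kernel that adapts to the sampling budget. If $M<k$, take $K=B_d$. Otherwise, let $\Pi_j$ be the first level with at least $k$ lumps. For $L\in\Pi_{j-1}$, let $\sigma_L$ be the number of lumps of $\Pi_j$ inside $L$. Take
$$K=\vartheta B_{j-1}+(1-\vartheta)B_j,\qquad\text{where}\quad\sum_{L\in\Pi_{j-1}}\frac{\sigma_L}{1+\vartheta(\sigma_L-1)}=k.\tag{5}$$
The sum is at least $k$ at $\vartheta=0$ and less than $k$ at $\vartheta=1$. Hence a solution $\vartheta\in[0,1)$ exists. We call this the *budget kernel*.

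**Theorem 5.1** (The exact guarantee of quadratic DCR). *Let $p^\star$ maximize (2).*

*(i) For every hierarchy, $k\ge2$ and $0<\gamma<1$, the budget kernel gives*
$$\liminf_{A\downarrow0}r_k(p^\star)\ge1-(1-1/k)^k>1-1/e.$$

*(ii) For every $\epsilon>0$ and all sufficiently large $k$, there is a hierarchy with only two nontrivial levels on which some portfolio has $r_k\ge1-\epsilon$, while*
$$r_k(p^\star)\le1-1/e+\epsilon$$
*for every radial kernel, every $\gamma\ge0$ and every $A>0$. The hierarchy is generated by an ultrametric embedding on a unit sphere.*

Part (ii) lets the kernel and all hyperparameters be tuned to the instance. It covers shifted cosine and RBF kernels on that embedding. It does not cover kernels that use information beyond distance: a diagonal kernel proportional to $1/s_a$, for example, encodes an arbitrary positive portfolio $s$.

**Interpretation.** The quadratic penalty on a lump grows without saturating. When lump sizes span many scales, it barely affects the small lumps and suppresses the traces in large ones. Nearly all surviving traces then have one common mass. If this mass is below $1/k$, the coarse level suffers. If it is above $1/k$, the fine level suffers.

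### 5.2 Maximum Similarity Is Optimal

**Theorem 5.2** (Instance optimality). *Fix a hierarchy, $k\ge2$, $0<\gamma<1$ and $\epsilon>0$. There is a radial kernel for which the equilibrium of (3), with group size $g=k$, satisfies*
$$\lim_{A\downarrow0}r_k(p^\star)\ge\max_pr_k(p)-\epsilon\ge\Gamma-\epsilon.$$
*The kernel weights are obtained from one smooth concave maximization over portfolios.*

The penalty now saturates. Once a lump is almost certain to appear in the group, adding mass to it barely raises that level's penalty.

**Implementation.** In a group of $k$ independent traces, give $Y_i$ the reward
$$R_i=\mathbf 1_{\{Y_i\in\mathcal C\}}-\gamma\max_{l\ne i}K(Y_i,Y_l).$$
Since $\mathbb E[R_i\mid Y_i=a]=\phi_a$, the average of $R_i\nabla_\theta\log p_\theta(Y_i)$ is an unbiased estimate of $\nabla_\theta J_k(p_\theta)$. It uses the same $O(k^2)$ similarities as the quadratic penalty.

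## 6 WHAT THE GUARANTEE DEPENDS ON

### 6.1 The Budget Must Be Known

At a known level, equal lump masses are optimal for every $k$. At a known $k$, an unknown level costs a constant. When both are unknown, no constant survives.

**Theorem 6.1** (Unknown budget). *As $M\to\infty$, with the outer minimum taken over hierarchies on $M$ traces,*
$$\min_{\text{hierarchies}}\ \max_s\ \inf_{k\ge2}r_k(s)=(1+o(1))\frac{\log\log M}{\log M}.$$
*The portfolio $s(c_n)\propto1/n$ attains this guarantee on every hierarchy.*

In particular, choosing a threshold or bandwidth by a clustering score, with all hyperparameters independent of $k$, cannot give a constant guarantee for all budgets.

### 6.2 The Metric Matters

DCR also reports the effective number of strategies. This is $N_{\rm eff}(s;\Pi)$, the exponential of the entropy of the lump masses. Its maximum is $|\Pi|$. Write $h=\sum_{n\le M}1/n$.

**Theorem 6.2** (Effective number of strategies). *Every hierarchy has a portfolio with $N_{\rm eff}(s;\Pi)\ge M^{-1/e}|\Pi|$ at all levels. On the comb, every portfolio has a level with $N_{\rm eff}(s;\Pi)\le2h\,M^{-1/e}|\Pi|$.*

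### 6.3 Nesting Is Necessary

Take $k$ disjoint blocks of $k$ traces. Let candidate partition $j$ split block $j$ into singletons and merge everything else. Under any portfolio, some block has mass at most $1/k$. Its partition then has coverage at most 2, while the oracle obtains more than $(1-1/e)k$.

### 6.4 Practical Design Rules

1. **Choose the cut from the budget.** With a quadratic penalty, use the two levels on either side of $k$ lumps, as in (5).
2. **On a fixed bank, rank and reweight.** Lemma 4.1 and (4) give the ratio $\Gamma$ without optimization.
3. **In group training, penalize the nearest neighbor.** Set the group size to the deployment budget $k$, and keep $\gamma<1$.
4. **Prefer coverage when the threshold is uncertain.** Coverage can be made robust to the threshold within a constant factor, whereas $N_{\rm eff}$ cannot.

## 7 CONCLUDING INSIGHTS

A trainer can protect strategy coverage without deciding where paraphrases end and new ideas begin. It suffices to have a hierarchy containing the right partition and to know how many samples will be drawn. Table 1 collects the guarantees.

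| Metric | Budget | Policy class | Optimal worst-case ratio |
|---|---|---|---|
| coverage@$k$ | known | all policies | $\Gamma\approx0.745$ |
| coverage@$k$ | known | radial kernel, maximum similarity | $\Gamma\approx0.745$ |
| coverage@$k$ | known | radial kernel, mean similarity | $1-1/e\approx0.632$ |
| coverage@$k$ | unknown | all policies | $(1+o(1))\log\log M/\log M$ |
| $N_{\rm eff}$ | not applicable | all policies | $M^{-1/e+o(1)}$ |

Table 1: **The cost of not knowing the threshold.** Each policy is compared with an oracle that knows the level.

**Scope and limitations.** The hierarchy is given on a finite trace set, as in fixed-bank reweighting, and it must contain the true partition. The equilibrium guarantees are limits as $A\downarrow0$ and concern the Shahshahani flow. The kernel in Theorem 5.2 depends on the hierarchy. The impossibility results are asymptotic, and the construction for Theorem 5.1(ii) needs very large $k$. We do not determine the exact constants for small $k$, and we report no experiments.

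# Supplementary Materials

## A THE GRADIENT FLOW

*Proof of Proposition 3.1.* For $a\in\mathcal C$, let $L_j(a)$ be its lump in $\Pi_j$. These lumps are nested, so
$$\max_{i<g}K(a,Y_i)=\sum_j\omega_j\mathbf 1\{\text{some }Y_i\text{ lies in }L_j(a)\}.$$
Taking expectations gives
$$\phi_a=1-\gamma+\gamma\sum_j\omega_j\big(1-p(L_j(a))\big)^{g-1}=\partial_aJ_g.$$
For $a\in\mathcal I$, both $\phi_a$ and $\partial_aJ_g$ vanish. Concavity of $J_g$ follows from that of $u_g$.

(i) The objective $J_g+AH$ is strictly concave. Its maximizer is interior because $J_g$ has bounded gradient and entropy has infinite inward slope at the boundary. Thus $\phi(p^\star)-A\log p^\star$ is a constant vector.

Along the flow, $z=\log(p_a/p_{a'})$ satisfies $\dot z=\phi_a-\phi_{a'}-Az$, as in the source paper. Scores are bounded, so log-ratios stay bounded and the solution is global and interior. We use the standard relative-entropy Lyapunov function (Hofbauer and Sigmund, 1998):
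$$\frac{d}{dt}\mathrm{KL}(p^\star\|p)=\langle\phi(p)-\phi(p^\star),p-p^\star\rangle-A\langle\log p-\log p^\star,p-p^\star\rangle.$$
The first inner product is nonpositive by concavity. The second equals $\mathrm{KL}(p\|p^\star)+\mathrm{KL}(p^\star\|p)$. Grönwall's inequality gives the rate.

(ii) Stationarity gives $A\log(p_c^\star/p_i^\star)=\phi_c-\phi_i\ge1-\gamma$.

(iii) Entropy is bounded, so every limit point maximizes $J_g$. Moving mass from $\mathcal I$ to $\mathcal C$ strictly increases $J_g$ when $\gamma<1$. A maximizer therefore has $\rho=1$, and the claim follows because $\gamma>0$. □

## B PROOF OF THE THRESHOLD-FREE COVERAGE THEOREM

Let $\varphi(y)=u_k^{-1}(y)=1-(1-y)^{1/k}$, which is increasing and convex. Extend $F_k$ to real arguments by $F_k(x)=x$ on $[0,1]$ and $F_k(x)=xu_k(1/x)$ for $x\ge1$. Then $F_k'(x)=G_k(1/x)$, where
$$G_k(q)=1-(1-q)^k-kq(1-q)^{k-1}\quad(0\le q\le1),\qquad G_k(q)=1\quad(q\ge1).$$
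On $[0,1]$ we have $G_k'(q)=k(k-1)q(1-q)^{k-2}$. Hence $F_k'$ is nonincreasing with values in $[0,1]$. So is the sequence $\Delta_n=\int_{n-1}^nF_k'$.

### B.1 Attaining the constant

*Proof of Theorem 4.2(i).* At a level with $n$ lumps, the traces $c_1,\dots,c_n$ lie in distinct lumps. Therefore
$$\operatorname{cov}_k(s;\Pi)\ge\sum_{i\le n}u_k(w_i)=\Gamma F_k(n).$$
It remains to show that the weights sum to at most one.

**Step 1: an integral bound.** Put $m=k-1$. Jensen's inequality on each unit interval, followed by Tonelli's theorem, gives
$$\begin{aligned}
\sum_{n\ge1}w_n&\le\int_0^\infty\varphi\big(\Gamma G_k(1/x)\big)\,dx
=\int_0^1\frac1q\,\frac{d}{dq}\varphi\big(\Gamma G_k(q)\big)\,dq\\
&=\Gamma\int_0^1\frac{m(1-q)^{m-1}}{\big(1-\Gamma G_k(q)\big)^{m/(m+1)}}\,dq.
\end{aligned}\tag{6}$$

**Step 2: a pointwise comparison.** Write $y=(1-q)^m=e^{-t}$, so that $1-G_k(q)=y(1+mq)$. We claim
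$$\big(y(1+mq)\big)^{m/(m+1)}\ge y(1+t).\tag{7}$$
The logarithm of the ratio of the two sides is
$$\delta(t)=\frac{t}{m+1}+\frac{m}{m+1}\log(1+mq)-\log(1+t).$$
We have $\delta(0)=0$ and $dq/dt=(1-q)/m$. Hence
$$\delta'(t)=\frac1{1+mq}-\frac1{1+t}\ge0,$$
because $mq=m(1-e^{-t/m})\le t$. This proves (7).

**Step 3: conclusion.** Concavity of $z\mapsto z^{m/(m+1)}$ and (7) yield
$$\big(1-\Gamma G_k\big)^{m/(m+1)}\ge1-\Gamma+\Gamma(1-G_k)^{m/(m+1)}\ge1-\Gamma+\Gamma y(1-\log y).$$
Changing variables from $q$ to $y$ in (6) gives $\sum_nw_n\le Z(\Gamma)=1$. □

### B.2 The constant cannot be improved

*Proof of Theorem 4.2(ii).* Fix $\beta\in(0,1)$. Suppose that, for infinitely many $k$, some portfolio on the comb with $M=k^2$ has $r_k(s)\ge\beta$. By part (i), it suffices to prove $\beta\le\Gamma$.

Let $y_i=u_k(s_i)$. At each level, the last lump contributes at most 1 to coverage. Hence
$$\sum_{i\le n}(y_i-\beta\Delta_i)\ge-1\qquad(n\le M).\tag{8}$$
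Put $a_i=\varphi'(\beta\Delta_i)$. These numbers are positive and nonincreasing, with $a_1\le1/(k(1-\beta))$. Convexity gives
$$s_i\ge\varphi(\beta\Delta_i)+a_i(y_i-\beta\Delta_i).$$
Summation by parts and (8) give $\sum_ia_i(y_i-\beta\Delta_i)\ge-a_1$. Also, $\Delta_i\ge F_k'(x)$ for $x\ge i$. Therefore
$$1+\frac1{k(1-\beta)}\ge\sum_{i\le M}\varphi(\beta\Delta_i)\ge\int_{1/k}^{k}k\,\varphi\big(\beta G_k(1/(kx))\big)\,dx.$$

The integrand converges to $-\log(1-\beta G_\infty(1/x))$, where $G_\infty(t)=1-(1+t)e^{-t}$. Apply Fatou's lemma, then Tonelli's theorem as in (6), and substitute $y=e^{-t}$:
$$1\ge\int_0^\infty-\log\big(1-\beta G_\infty(1/x)\big)\,dx=\int_0^\infty\frac{\beta e^{-t}\,dt}{1-\beta G_\infty(t)}=Z(\beta).$$
Thus $\beta\le\Gamma$. □

### B.3 The stopping problem

*Proof of Proposition 4.3.* Set $z_0=0$. We have $\Lambda=1/x_j$ on $[z_{j-1},z_j)$ and $\Lambda=0$ beyond $z_l$. The prophet's value is $\int_0^\infty(1-e^{-\Lambda(z)})\,dz$, which equals $\mathsf{Oracle}$.

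Let $W(z)=\int_z^\infty\Lambda$, so that $W(z_{j-1})=\sum_{i\ge j}\nu_i$. The function $W$ is Lipschitz and vanishes at $z_l$. Hence $V(1)<z_l$, and $\mu:=W(V(1))>0$.

Let $X(y)$ be the length of $\{x>0:v(x)>y\}$. For $W(z_j)<y<W(z_{j-1})$ it equals $x_j$. The substitution $y=W(z)$ therefore has $dz=-X(y)\,dy$. It gives
$$1=\int_0^{V(1)}\frac{dz}{W(z)}=\int_\mu^{W(0)}\frac{X(y)}{y}\,dy=\int_0^\infty\log_+\frac{v(x)}{\mu}\,dx,$$
$$V(1)=\int_\mu^{W(0)}X(y)\,dy=\int_0^\infty(v(x)-\mu)_+\,dx.$$
The function $f=\log_+(v/\mu)$ uses the whole budget and maximizes $v(1-e^{-f})-\mu f$ pointwise. It is therefore optimal. Its value is $\int(v-\mu)_+=V(1)$. □

## C MEAN VERSUS MAXIMUM SIMILARITY

### C.1 The budget kernel

*Proof of Theorem 5.1(i).* By Proposition 3.1(iii) with $g=2$, every limit point of $p^\star$ minimizes $s^\top Ks$ over portfolios. We show that at each level of such a minimizer, either all lumps have mass at least $1/k$, or all have mass at most $1/k$.

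If $M<k$, the minimizer is uniform, and the first alternative holds everywhere.

Otherwise, $s^\top Ks$ is a strictly convex function of the lump masses at level $\Pi_j$, because $\vartheta<1$. Give each lump of $\Pi_j$ inside $L\in\Pi_{j-1}$ the mass
$$q_L=\frac1{k\,(1+\vartheta(\sigma_L-1))}.$$
By (5), these masses sum to one. They give $(Ks)_a=\vartheta\sigma_Lq_L+(1-\vartheta)q_L=1/k$ for every correct $a$, so they are the minimizing masses. We have $q_L\le1/k\le\sigma_Lq_L$. Thus the first alternative holds at $\Pi_{j-1}$ and all coarser levels. The second holds at $\Pi_j$ and all finer levels.

Under the first alternative, coverage is at least $|\Pi|\,u_k(1/k)$. Under the second, concavity gives $u_k(x)\ge kx\,u_k(1/k)$ for each lump mass $x$, so coverage is at least $k\,u_k(1/k)$. In both cases (1) gives a ratio of at least $u_k(1/k)$. □

### C.2 A hierarchy that defeats every radial kernel

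*Proof of Theorem 5.1(ii).*

**Step 1: the instance.** Fix an integer $D\ge16$ and let $k\ge D^{D^2+1}$. Let $b$ be the largest multiple of $D^{D^2}$ not exceeding $k/D$. Then $k/(2D)\le b\le k/D$.

Create families $i=0,\dots,D^2$, each containing $b$ correct traces. Divide family $i$ into lumps of size $D^i$. These lumps form $\Pi_1$, and $\Pi_2$ consists of singletons. We have
$$b\le|\Pi_1|\le b+\frac b{D-1},\qquad M\ge\frac{Dk}2.$$
By (1),
$$F_k(|\Pi_1|)\ge b(1-e^{-D}),\qquad F_k(M)\ge k(1-1/D).\tag{9}$$

For the embedding, take orthonormal vectors indexed by the lumps of $\Pi_1$ and, separately, by the traces. Map each trace to the normalized sum of its lump vector and its own vector. Distances are $1$ within lumps and $\sqrt2$ between lumps.

**Step 2: a nearly perfect portfolio.** Mix the uniform law on family $0$, with weight $D^{-1/2}$, and the uniform law on $\mathcal C$. At $\Pi_1$, family $0$ alone contributes coverage at least $b(1-e^{-\sqrt D})$. The ratio there is at least $(1-e^{-\sqrt D})(1-1/D)$. At $\Pi_2$, concavity gives ratio at least $1-D^{-1/2}$. The ratio at $\Pi_0$ is 1.

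**Step 3: the equilibrium has a sharp cutoff.** Fix any radial $K$, $\gamma\ge0$ and $A>0$, and let $s$ be the conditional portfolio of $p^\star$. By uniqueness and symmetry, all traces in family $i$ have the same mass $x_i>0$ under $s$. Stationarity says that
$$A\log x_i+(\lambda_1D^i+\lambda_2)x_i$$
does not depend on $i$, where $\lambda_l=\gamma\rho(p^\star)\omega_l\ge0$. In particular, $x_i$ is nonincreasing in $i$.

Put $y_i=x_i/x_0$ and subtract the equation for $i=0$:
$$\lambda_1x_0D^iy_i=\Psi(y_i),\qquad\Psi(y):=A\log\frac1y+\lambda_2x_0(1-y)+\lambda_1x_0.\tag{10}$$
Let $\delta=8/D$. Call family $i$ *depleted* if $y_i\le1-\delta$. For such a family,
$$\Psi(y_i)\ge\delta(A+\lambda_2x_0)>0.$$
If $i<D^2$, put $t=y_i/y_{i+1}\ge1$. Then
$$\Psi(y_{i+1})-\Psi(y_i)\le A\log t+\lambda_2x_0\le t(A+\lambda_2x_0).$$
Dividing consecutive equations (10) gives
$$\frac Dt=\frac{\Psi(y_{i+1})}{\Psi(y_i)}\le1+\frac t\delta\le\frac{2t}\delta.$$
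Hence $t\ge2$. From the first depleted family onward, masses at least halve at each step.

Since $bx_0\le1$, we have $kx_0\le2D$. Using $u_k(x)\le\min(1,kx)$, the depleted families contribute at most
$$b\sum_{l\ge0}\min(1,2D\,2^{-l})\le\frac kD(\log_2D+4)\tag{11}$$
to coverage at $\Pi_2$.

**Step 4: one level must suffer.** If $x_0\le1/k$, then
$$\operatorname{cov}_k(s;\Pi_1)\le b\,u_k(1/k)+\frac b{D-1}.$$
If $x_0>1/k$, every trace outside the depleted families has mass $x\ge(1-\delta)/k$. Since $u_k(x)/x$ is nonincreasing, such a trace satisfies $u_k(x)\le kx\,u_k(1/k)/(1-\delta)$. Their masses sum to at most one, so (11) gives
$$\operatorname{cov}_k(s;\Pi_2)\le k\left(\frac{u_k(1/k)}{1-\delta}+\frac{\log_2D+4}{D}\right).$$
By (9), in either case
$$r_k(p^\star)\le r_k(s)\le u_k(1/k)+O(\log D/D),$$
uniformly in $K$, $\gamma$ and $A$. Take $D$ large and use $u_k(1/k)\to1-1/e$. □

### C.3 Instance optimality

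*Proof of Theorem 5.2.* Write $Q_j(s)=\operatorname{cov}_k(s;\Pi_j)/F_k(|\Pi_j|)$ and $\eta=\epsilon/\log(d+1)$. Let $\hat s$ maximize, over portfolios, the smooth concave function
$$\Phi(s)=-\eta\log\sum_{j=0}^de^{-Q_j(s)/\eta}.$$
Since $r_k-\epsilon\le\Phi\le r_k$, we have $r_k(\hat s)\ge\max_pr_k(p)-\epsilon$.

Choose the positive weights
$$\omega_j\ \propto\ \frac{e^{-Q_j(\hat s)/\eta}}{F_k(|\Pi_j|)}.$$
At $\hat s$, the gradient of $\sum_j\omega_j\operatorname{cov}_k(\cdot\,;\Pi_j)$ is a positive multiple of $\nabla\Phi(\hat s)$. So $\hat s$ satisfies the first-order optimality condition for this concave sum as well. The sum is strictly concave because $\omega_d>0$ and $k\ge2$. Its unique maximizer is therefore $\hat s$.

Proposition 3.1(iii) gives $p^\star\to\hat s$ as $A\downarrow0$. Continuity of $r_k$ and Theorem 4.2(i) finish the proof. □

## D UNKNOWN BUDGETS AND THE EFFECTIVE NUMBER OF STRATEGIES

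Throughout, $h=\sum_{n\le M}1/n\sim\log M$.

### D.1 Unknown budget

*Proof of Theorem 6.1.*

**Lower bound.** Set $s(c_i)=1/(ih)$. Consider a level with $n$ lumps and a budget $k$. Put $m=\min(n,k)$, so that $F_k(n)\le m$.

If $m\le h/\log h$, use the fact that a portfolio has coverage at least 1. The ratio is then at least $\log h/h$.

Otherwise, let $i_0=\lceil m\log h/h\rceil\le2m\log h/h$. For $i\ge i_0$ we have $m/(ih)\le1/\log h$. Since $1-e^{-z}\ge z(1-z/2)$, coverage is at least
$$\sum_{i=i_0}^m\big(1-e^{-m/(ih)}\big)\ge\Big(1-\frac1{2\log h}\Big)\frac mh\log\frac h{2\log h}.$$
The ratio is at least $(1-o(1))\log h/h$, uniformly in $n$ and $k$.

**Upper bound.** Suppose a portfolio on the comb has $r_k(s)\ge\beta$ for all $k\ge2$. Let $\ell=\lceil\log h\rceil$. For $2\le k\le M/\ell$, apply this at the level with $\ell k$ lumps. By (1),
$$\beta k\Big(1-\frac1{2\ell}\Big)\le1+\sum_{i\le\ell k}\min(1,ks_i).$$
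Divide by $k^2$ and sum over these $k$. With $k_i=\lceil i/\ell\rceil$, we obtain
$$(1-o(1))\beta h\le1+\sum_{i\le M}\ \sum_{k\ge k_i}\min\Big(\frac1{k^2},\frac{s_i}k\Big).$$
Let $N=\lceil\ell h\rceil$ and split the inner sum at $Nk_i$. It is at most $s_i(1+\log N)+\ell/(Ni)$. The right side is therefore at most $3+\log N=(1+o(1))\log h$. Hence $\beta\le(1+o(1))\log h/h$. □

### D.2 Effective number of strategies

The mixing density below is the one familiar from minimax-regret pricing (Bergemann and Schlag, 2008).

*Proof of Theorem 6.2.* Let $T=\log M$.

**Lower bound.** Draw $t\in[T/e,T]$ with density $1/t$. Then draw a trace uniformly from $c_1,\dots,c_{\lceil e^t\rceil}$. At a level with $n$ lumps, each component with $t\le\log n$ has lump entropy at least $t$. By concavity, the mixture has lump entropy at least $(\log n-T/e)_+$. Exponentiating gives $N_{\rm eff}\ge nM^{-1/e}$.

**Upper bound.** For a portfolio $s$ on the comb, define $c\ge0$ by $e^{-c}=\min_\Pi N_{\rm eff}(s;\Pi)/|\Pi|$. Put $c'=c+\log(2h)>0$. We must show $c'\ge T/e$, so we may assume $c'<T$.

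Draw $I\sim s$ and set $X=\log I$. At the level with $n$ lumps, apply Gibbs' inequality with weights $1/(2ih)$ on the singletons $i<n$ and $1/2$ on the last lump. These weights sum to at most one, so
$$\log n-c\le\mathbb E\big[X\mathbf 1_{\{I<n\}}\big]+\log(2h).$$
Taking $n=\lceil e^t\rceil$ gives
$$\mathbb E\big[X\mathbf 1_{\{X\le t\}}\big]\ge t-c'\qquad(0\le t\le T).$$

Integrate against the measure with density $t^{-2}$ on $[c',T]$ and an additional atom $1/T$ at $T$. This measure gives $[x,T]$ mass $1/\max(x,c')$ for $0\le x\le T$. Hence
$$1\ge\mathbb E\frac{X}{\max(X,c')}\ge\int_{c'}^T\frac{t-c'}{t^2}\,dt+\frac{T-c'}T=\log\frac T{c'}.$$
Thus $c'\ge T/e$, which is the claimed bound $e^{-c}\le2h\,M^{-1/e}$. □
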